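# The Sharp Dimension-Free Lipschitz Budget for Learning under Bounded Noise, with Application to Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-constrained neural networks (LCNNs) are used in model predictive control (MPC) because they appear to resist noise in the training data. However, stability depends on the worst-case modeling error, whereas training minimizes an average. We determine when the second controls the first. Suppose that a vector-valued target is $L_0$-Lipschitz in the Euclidean norm, that each label is wrong by at most $\delta$, and that an LCNN of unrestricted size with Lipschitz budget $L$ globally minimizes the squared error up to a tolerance. If $L>2L_0/\sqrt3$, we prove that the error at every training input is at most $24L^2\delta/(3L^2-4L_0^2)$ plus the tolerance, in all dimensions and for every placement of the samples. Among dimension-free bounds, this is optimal up to an absolute factor. If $L<2L_0/\sqrt3$, there is a fixed target, in dimensions depending on $L_0/L$, whose error stays bounded away from zero while $\delta\to0$. Above the threshold we also treat sub-Gaussian noise with adaptively chosen inputs in a compact set. With high probability, the number of samples with error above $\varepsilon$ is then bounded independently of the sample size. Finally, given a stabilizing reference controller and sufficiently dense and accurate data, Lyapunov-based MPC with the trained model is practically stabilizing above the threshold and can fail below it.

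**Keywords:** Lipschitz-Constrained Neural Networks; Noisy Data; Maximum Principle; Least Squares; Over-fitting; Model Predictive Control

## 1. Introduction

Model predictive control (MPC) with a learned process model is only as reliable as the model is at the inputs that the optimizer selects. Stability proofs for such schemes therefore assume a bound on the modeling error throughout the operating region (Wu et al., 2019). The model itself is usually obtained by minimizing a mean squared error on noisy data. Operating data are very unevenly distributed, so a small mean error says little about a rarely visited state.

Lipschitz-constrained neural networks (LCNNs), built from norm-constrained weights and the GroupSort activation (Anil et al., 2019), were proposed for this setting by Tan and Wu (2023). In their chemical reactor example, LCNNs trained on noisy data gave far better closed-loop behavior than unconstrained networks. They supported this with a bound on the expected loss and with an approximation argument that amplifies the output by $\sqrt2$. Goujon (2026) and Murari et al. (2026) have since proved universality of spectrally constrained networks with no amplification. This suggests setting the Lipschitz budget $L$ of the network equal to the Lipschitz constant $L_0$ of the process. It leaves open whether small training noise then gives a uniformly small modeling error.

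Earlier results answer other versions of this question. Mean-error bounds are known for vector-valued Lipschitz regression (Zaichyk et al., 2024) and for least squares on a single trajectory (Ziemann et al., 2022). Uniform bounds for Lipschitz least squares were proved by Schmidt-Hieber and Zamolodtchikov (2024) for one input and by Peng (2026) for several inputs, and Wang (2026) determined the worst-case mean squared risk. These three works concern scalar outputs and independent samples. Set-membership and kinky inference methods have worst-case guarantees for arbitrary samples (Milanese and Novara, 2004; Calliess et al., 2020), but they use envelope formulas in place of a trained network.

Vector outputs cause a real difficulty. A scalar Lipschitz function can be clipped to a band around the target by taking maxima and minima. The Euclidean constraint couples the outputs and is not preserved by these operations. Ciosmak (2021) showed that, even for Lipschitz extension, uniform closeness is not preserved when there is more than one output.

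In this work we identify the budget that robustness requires. Let $k=L_0/L$, and let $\Gamma(k)$ be the worst ratio of the least-squares error at a training input to the largest label error, over all dimensions, targets and data sets. We prove that

$$
\frac{1}{10(3-4k^2)}\le\Gamma(k)\le\frac{24}{3-4k^2}\quad\text{if }k<\frac{\sqrt3}{2},
\qquad
\Gamma(k)=\infty\quad\text{if }k\ge\frac{\sqrt3}{2}.
\tag{1}
$$

Thus an amplification strictly above $2/\sqrt3\approx1.155$ is necessary and sufficient for dimension-free robustness. In particular, the factor $\sqrt2$ of Tan and Wu gives a gain of at most 24. Our results concern near-global minimizers of the training loss over networks of unrestricted size. They do not address how such minimizers are computed.

Section 2 describes the systems and the training problem. Section 3 proves the upper bound in Eq. (1), and Section 4 proves the lower bounds. Section 5 derives a vector-valued clipping theorem for $k<\sqrt3/2$ and applies it to sub-Gaussian noise under adaptive sampling. Section 6 gives the consequences for MPC.

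## 2. Preliminaries

### 2.1. Notations

The Euclidean norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and all Lipschitz constants refer to this norm. The cardinality of a set $S$ is $\#S$. Positive constants $c,C$ may change from line to line. We use the theorem of Kirszbraun (1934): a Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^m$ extends to $\mathbb R^d$ with the same Lipschitz constant.

### 2.2. Class of Systems

We consider systems

$$x_{t+1}=F(x_t,u_t),\qquad x_t\in\mathbb R^m,\quad u_t\in U,\tag{2}$$

such as the sample-and-hold map of a nonlinear process. We write $z=(x,u)\in\mathbb R^d$ and assume that $F$ is $L_0$-Lipschitz. The training data are pairs $(z_i,y_i)$ with

$$y_i=F(z_i)+\xi_i,\qquad i=1,\dots,n.$$

Inputs may be repeated. The data have *noise level* $\delta$ if $\|\xi_i\|\le\delta$ for all $i$. In Sections 3–5, the dimensions $d$ and $m$ need not be related.

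### 2.3. Lipschitz-Constrained Neural Networks

**Definition 1.** An *LCNN with budget $L$* is a map $h=L\,(A_{j+1}\circ\mathrm{GS}\circ A_j\circ\cdots\circ\mathrm{GS}\circ A_1)$. The $A_i$ are affine maps whose matrices have spectral norm at most one, and GS sorts consecutive pairs of coordinates. Width and depth are arbitrary.

Every such network is $L$-Lipschitz. We use the following converse.

**Theorem 1** (Murari et al., 2026, Corollary 4.1). *On every compact subset of $\mathbb R^d$, each $L$-Lipschitz map into $\mathbb R^m$ is a uniform limit of LCNNs with budget $L$.*

**Definition 2.** Let

$$\mathcal K=\{(g_1,\dots,g_n):\ \|g_i-g_j\|\le L\|z_i-z_j\|\text{ for all }i,j\}.$$

The *fit* is the unique minimizer $g\in\mathcal K$ of $\sum_i\|g_i-y_i\|^2$. A *weighted fit* minimizes $\sum_iw_i\|g_i-y_i\|^2$ over $\mathcal K$ for some weights $w_i>0$. An LCNN $h$ is *$\omega$-trained* if $\sum_i\|h(z_i)-y_i\|^2$ exceeds its infimum over all LCNNs with budget $L$ by at most $\omega^2$.

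**Lemma 2.** *If $h$ is $\omega$-trained and $g$ is the fit, then $\sum_i\|h(z_i)-g_i\|^2\le\omega^2$.*

*Proof.* By Kirszbraun's theorem and Theorem 1, the infimum over LCNNs equals the minimum over $\mathcal K$. Since $g$ is the projection of $y$ onto a closed convex set,

$$\sum_i\langle y_i-g_i,v_i-g_i\rangle\le0\qquad\text{for all }v\in\mathcal K.\tag{3}$$

Hence $\sum_i\|v_i-g_i\|^2\le\sum_i\|v_i-y_i\|^2-\sum_i\|g_i-y_i\|^2$. Take $v_i=h(z_i)$. ∎

It therefore suffices to study the fit. Replacing $z$ by $Lz$, we may assume in proofs that $L=1$ and that $F$ is $k$-Lipschitz, where $k=L_0/L$.

## 3. Robustness of LCNNs against Bounded Noise

This section defines the noise gain, rewrites the fit as a local average of the labels, and bounds the spread of that average by a maximum principle.

### 3.1. The Noise Gain

**Definition 3.** The *noise gain* $\Gamma(k)$ is the supremum of $\delta^{-1}\max_i\|g_i-F(z_i)\|$, where $g$ is the fit with budget one. The supremum is over all $d,m,n$, all $k$-Lipschitz $F:\mathbb R^d\to\mathbb R^m$, all $\delta>0$, and all data with noise level $\delta$.

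**Remark 1.** For scalar outputs the ratio is at most one whenever $k\le1$, because clipping $g$ to $[F-\delta,F+\delta]$ preserves feasibility and increases no residual.

With two outputs this already fails at $k=1$. Let $F(\pm1)=(\pm(1-\delta),0)$ and $F(0)=(0,\sqrt{2\delta-\delta^2})$. Take one exact sample at $0$ and many copies of the labels $(\pm1,0)$ at $\pm1$. As the number of copies grows, the fit at $\pm1$ tends to these labels, which forces the fit at $0$ toward $(0,0)$. The error is of order $\sqrt\delta$. This is the type of obstruction studied by Ciosmak (2021).

### 3.2. The Fit as a Local Average

Let $g$ be a weighted fit with $L=1$. Samples with equal inputs can be merged by adding their weights and taking the weighted mean of their labels. This preserves the fit and the noise level, so we assume that the $z_i$ are distinct.

Constant vectors are then strictly feasible, and the Karush–Kuhn–Tucker conditions are necessary and sufficient. They state that there are multipliers $\lambda_{ij}=\lambda_{ji}\ge0$ such that

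$$w_i(g_i-y_i)=\sum_{j\ne i}\lambda_{ij}(g_j-g_i),\qquad
\lambda_{ij}>0\ \Rightarrow\ \|g_i-g_j\|=\|z_i-z_j\|.\tag{4}$$

Put $a_{ij}=\lambda_{ij}/w_i$ and $a_{ii}=0$. For scalar or vector functions $\varphi,\psi$ on $\{1,\dots,n\}$, define

$$(\mathcal G\varphi)_i=\sum_ja_{ij}(\varphi_j-\varphi_i),\qquad
q(\varphi,\psi)_i=\sum_ja_{ij}\langle\varphi_j-\varphi_i,\psi_j-\psi_i\rangle,$$

and let $q(\varphi)=q(\varphi,\varphi)\ge0$. Norms and inner products of functions are taken pointwise. Direct expansion gives

$$\mathcal G\langle\varphi,\psi\rangle=\langle\mathcal G\varphi,\psi\rangle+\langle\varphi,\mathcal G\psi\rangle+q(\varphi,\psi).\tag{5}$$

If $(I-\mathcal G)\varphi\ge0$, then inspecting a minimum point shows that $\varphi\ge0$. Also, $\mathcal G$ annihilates constants. Hence $R=(I-\mathcal G)^{-1}$ exists and is a stochastic matrix. The use of Markov chains dual to Lipschitz constraints goes back to Ball (1992).

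**Lemma 3.** *We have $g=Ry$, $q(g)=q(z)$, and $\|\mathcal Gz\|\le\|\mathcal Gg\|$.*

*Proof.* The first two assertions follow directly from Eq. (4). The third uses the computation behind Kirszbraun's theorem. If $a_{ij}a_{il}>0$, then the constraints for $(i,j)$ and $(i,l)$ are tight, while $\|g_j-g_l\|\le\|z_j-z_l\|$. By polarization,

$$\langle z_j-z_i,z_l-z_i\rangle\le\langle g_j-g_i,g_l-g_i\rangle.$$

Multiply by $a_{ij}a_{il}$ and sum over $j$ and $l$. ∎

### 3.3. A Maximum Principle

Each fitted value is an average of labels. We measure the spread of that average by

$$D_\varphi(i)=\sum_jR_{ij}\|\varphi_j-\varphi_i\|^2.$$

Set

$$r=\mathcal Gg=Ry-y,\qquad s=\mathcal Gz,\qquad p=Rz-z,\qquad \Psi=\|r\|^2+\tfrac94\|p\|^2.$$

The threshold in Eq. (1) comes from the coefficient $3/4$ in the next identity.

**Lemma 4.** *At every sample,*

$$D_y-\tfrac34D_z+R\Psi-\Psi
=R\Big[2\big(\|r\|^2-\|s\|^2\big)+\tfrac12\|2s-3p\|^2+\tfrac14q(z-3p)\Big]\ge0.\tag{6}$$

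*Proof.* Expanding the squares gives

$$D_y=R\|y\|^2-\|g\|^2+\|r\|^2,\qquad D_z=R\|z\|^2-\|z\|^2-2\langle z,p\rangle.$$

We apply $I-\mathcal G$ and use Eq. (5) together with $y=g-r$ and $\mathcal Gp=p-s$. The result is

$$
\begin{aligned}
(I-\mathcal G)D_y&=2\|r\|^2+q(g)-\mathcal G\|r\|^2,\\
(I-\mathcal G)D_z&=q(z)+2\langle s,p\rangle+2q(z,p),\\
(I-\mathcal G)(R\Psi-\Psi)&=\mathcal G\|r\|^2+\tfrac94\big(2\|p\|^2-2\langle s,p\rangle+q(p)\big).
\end{aligned}
$$

Since $q(g)=q(z)$, the operator $I-\mathcal G$ maps the left side of Eq. (6) to

$$2\|r\|^2-6\langle s,p\rangle+\tfrac92\|p\|^2+\tfrac14q(z)-\tfrac32q(z,p)+\tfrac94q(p).$$

This equals the bracket in Eq. (6), which is nonnegative by Lemma 3. ∎

**Theorem 5.** *Let $k=L_0/L<\sqrt3/2$ and put*

$$\Lambda=\frac{24}{3-4k^2}.$$

*For data with noise level $\delta$, every weighted fit satisfies $\max_i\|g_i-F(z_i)\|\le\Lambda\delta$. Consequently, every $\omega$-trained LCNN satisfies, for all $z$,*

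$$\|h(z)-F(z)\|\le\Lambda\delta+\omega+(L+L_0)\min_i\|z-z_i\|.\tag{7}$$

*Proof.* Let $i$ maximize $\Psi$. Then $(R\Psi)_i\le\Psi_i$, so Lemma 4 gives $\frac34D_z(i)\le D_y(i)$. On the other hand, $\|y_j-y_i\|\le k\|z_j-z_i\|+2\delta$. By Minkowski's inequality,

$$\tfrac{\sqrt3}{2}\sqrt{D_z(i)}\le\sqrt{D_y(i)}\le k\sqrt{D_z(i)}+2\delta.$$

With $\theta=\sqrt3/2-k$, it follows that $\sqrt{D_z(i)}\le2\delta/\theta$ and $\sqrt{D_y(i)}\le\sqrt3\,\delta/\theta$. Jensen's inequality gives $\|r\|^2\le D_y$ and $\|p\|^2\le D_z$. Therefore, for every $j$,

$$\|r_j\|^2\le\Psi_j\le\Psi_i\le D_y(i)+\tfrac94D_z(i)\le12\delta^2/\theta^2.$$

Since $g_j-F(z_j)=r_j+\xi_j$, the error is at most $\delta$ times

$$1+\frac{2\sqrt3}{\theta}=\frac{15+8\sqrt3\,k-4k^2}{3-4k^2}\le\frac{24}{3-4k^2}.$$

Eq. (7) follows from Lemma 2 and the Lipschitz continuity of $h$ and $F$. ∎

**Remark 2.** Training does not require knowledge of $\delta$, and the label errors may be biased or adversarial. If the recorded inputs also have errors of norm at most $\delta'$, the theorem applies with $\delta+L_0\delta'$ in place of $\delta$.

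## 4. Sharpness of the Threshold

This section proves the lower bounds in Eq. (1). The samples are placed on a binary tree whose edges are tight constraints, so that a tiny label error at the leaves sustains a large error at the root. We first build the configuration in Hilbert space and then move it to finite dimensions. Throughout, $L=1$.

### 4.1. A Configuration on the Binary Tree

Fix $\tau\in[0,1/2]$ and a small $\eta>0$. Let

$$\mu=1-\eta,\quad\zeta=1-\tfrac\eta2,\quad\beta=1-\eta^2,\quad\nu=\frac{1-\mu^2}{1-\mu^3},\quad\lambda=\frac{\mu^2}{2(1-\mu^2)},$$

so that $\mu<\zeta<\beta<1$. Define three sequences on $\mathbb Z$ by

$$
\begin{aligned}
&K_l=2-\mu^l,\quad J_l=2-2\zeta^l,\quad H_l=2-\nu\mu^l&&(l\ge0),\\
&K_l=J_l=0,\quad H_l=\mu^{-2l}H_0&&(l<0).
\end{aligned}
$$

The choice of $\nu$ gives

$$H_l=(1-\mu^2)K_l+\mu^2H_{l+1}\qquad(l\in\mathbb Z).\tag{8}$$

For a sequence $A$, write $A_l^+=A_l\mathbf 1_{l\ge0}$ and $A'_l=A_l-A_{l-1}$, and set

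$$C_A(i)=\sum_{l\in\mathbb Z}\beta^{-2l}A'_lA'_{l+i}\qquad(i\ge0).$$

Let $a=(1-\eta^2)/H_0^2$, and define $b$ by

$$aC_{H^+}(0)+bC_H(0)=C_K(0)+\tau^2C_J(0).\tag{9}$$

**Lemma 6.** *As $\eta\to0$, we have $a\to9/16$ and $b\to3/16+\tau^2/2$. For sufficiently small $\eta$ and all $i\ge1$,*

$$aC_{H^+}(i)+bC_H(i)\le C_K(i)+\tau^2C_J(i)-\tfrac15\eta\mu^i.\tag{10}$$

*Proof.* For $l\ge1$ we have $K'_l=\eta\mu^{l-1}$, $J'_l=\eta\zeta^{l-1}$, and $H'_l=(H^+)'_l=\nu\eta\mu^{l-1}$. The other nonzero increments are $K'_0=1$, $(H^+)'_0=H_0$, and $H'_l=H'_0\mu^{-2l}$ for $l\le0$, where $H'_0=(1-\mu^2)H_0$.

Let $\Sigma_0=\eta^2/(\beta^2-\mu^2)$. Summing geometric series gives

$$
\begin{aligned}
C_K(0)&=1+\Sigma_0,& C_{H^+}(0)&=H_0^2+\nu^2\Sigma_0,\\
C_J(0)&=\frac{\eta^2}{\beta^2-\zeta^2},& C_H(0)&=\nu^2\Sigma_0+\frac{(H_0')^2}{1-\beta^2\mu^4}.
\end{aligned}
$$

As $\eta\to0$, we have $\nu\to2/3$, $H_0\to4/3$, $H'_0\sim8\eta/3$ and $\Sigma_0\sim\eta/2$. Hence $a\to9/16$, $C_J(0)\sim\eta$, $C_H(0)\sim2\eta$, and

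$$b=\frac{\eta^2+(1-a\nu^2)\Sigma_0+\tau^2C_J(0)}{C_H(0)}\to\frac3{16}+\frac{\tau^2}2.$$

For $i\ge1$, with $o(1)$ uniform in $i$,

$$
\begin{aligned}
C_K(i)&=\eta\mu^{i-1}+\Sigma_0\mu^i=(\tfrac32+o(1))\eta\mu^i,\\
C_{H^+}(i)&=H_0\nu\eta\mu^{i-1}+\nu^2\Sigma_0\mu^i=(\tfrac{10}9+o(1))\eta\mu^i,\\
C_H(i)&\le\mu^i\Big[\nu^2\Sigma_0+(1-\mu^i)\frac{\nu H_0'}{\mu}+\mu^i\frac{(H_0')^2}{1-\mu^4}\Big]=(2+o(1))\eta\mu^i.
\end{aligned}
$$

The three terms in the last bracket come from $l\ge1$, $-i<l\le0$ and $l\le-i$. Both fractions in it are asymptotic to $16\eta/9$.

The left side of Eq. (10) is thus at most $(1+\tau^2+o(1))\eta\mu^i$. Since $\tau^2\le1/4$ and $C_J(i)\ge0$, the claim follows. ∎

Let $\mathcal T$ be the infinite binary tree with root $o$. Write $|v|$ for the depth of $v$, and $v\wedge v'$ for the deepest common ancestor of $v$ and $v'$. Extend the tree above $o$ by a ray of vertices with depths $-1,-2,\dots$. Take an orthonormal family consisting of one vector $e_v$ for each vertex of the extended tree and one vector $\tilde e_j$ for each $j\in\mathbb Z$.

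For $v\in\mathcal T$ and $j\le|v|$, let $\epsilon_j(v)=\pm e_{\hat v}$, where $\hat v$ is the ancestor of $v$ at depth $j-1$. The sign is negative exactly when $j\ge1$ and the path to $v$ passes through the second child of $\hat v$. For $A\in\{K,J,H\}$, define

$$X_A(v)=\sum_{j\le|v|}\beta^j\big(A_{|v|-j}-2\cdot\mathbf 1_{j\le0}\big)\epsilon_j(v),\qquad
Y_A(v)=\sum_{j\in\mathbb Z}\beta^j\big(A_{|v|-j}-2\cdot\mathbf 1_{j\le0}\big)\tilde e_j.$$

These series converge absolutely because $\zeta<\beta<1$. The inputs $z$, fitted values $g$, labels $y$ and target $f$ are the following pairs, viewed in orthogonal direct sums:

$$
\begin{gathered}
z=(X_K,\tau X_J),\qquad g=(\sqrt a\,X_H,\sqrt b\,Y_H),\qquad y=(\sqrt a\,X_K,\sqrt b\,Y_K),\\
f=\frac{y+\tau^2y^\circ}{1+\tau^2},\qquad\text{where }y^\circ=(\sqrt a\,X_J,\sqrt b\,Y_J).
\end{gathered}
$$

For $v\ne v'$, we write $t=|v\wedge v'|$ and $\Delta\varphi=\varphi(v)-\varphi(v')$. For the rest of this section, constants may depend on $\eta$, $\tau$ and $k$, but not on the vertices.

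The sequences are bounded and satisfy $|A_l-2|\le2\zeta^l$ for $l\ge0$. This gives the following decay property, with $\vartheta=\max(\beta,\zeta/\beta)<1$.

**(D)** In each of $\Delta z,\Delta g,\Delta y,\Delta f$, the coefficients of the basis vectors at distance $l$ from $v\wedge v'$ have total absolute value at most $C\vartheta^l\beta^t$. Distance means tree distance for the vectors $e_{\hat v}$, and $|j-t|$ for $\tilde e_j$. The same bound holds for $y(v)-y^\circ(v)$ and $g(v)-f(v)$, with $v$ in place of $v\wedge v'$ and $t=|v|$.

**Lemma 7.** *Let $k>0$ satisfy $k^2>(3+2\tau^2)/(4+4\tau^2)$. For sufficiently small $\eta$, the following hold for all $v\ne v'$ in $\mathcal T$.*

1. *$y(v)=g(v)-\lambda\sum_{v''\text{ child of }v}\big(g(v'')-g(v)\big)$.*
2. *$c\beta^t\le\|\Delta z\|\le C\beta^t$ and $\|\Delta f\|\le(k-c)\|\Delta z\|$.*
3. *$\|\Delta g\|=\|\Delta z\|$ if $v,v'$ are adjacent, and $\|\Delta g\|\le\|\Delta z\|-c\beta^t$ otherwise.*
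4. *$\|y(v)-y^\circ(v)\|\le1.9/\sqrt\eta$ and $\|g(o)-f(o)\|>1/(4\sqrt\eta)$.*

*Proof.* When $g$ is averaged over the two children of $v$, the terms in $e_v$ cancel. By Eq. (8), $g(v)$ equals $(1-\mu^2)y(v)$ plus $\mu^2$ times this average. This is item 1.

Let $t_1=|v|\ge t_2=|v'|$. The vectors $\epsilon_j(v)$ and $\epsilon_j(v')$, where both are defined, are equal for $j\le t$, opposite for $j=t+1$, and orthogonal for larger $j$. Hence

$$\|\Delta Y_A\|^2=S_A,\qquad\|\Delta X_A\|^2=S_{A^+}+B_A,\tag{11}$$

where

$$
\begin{aligned}
S_A&=\sum_{j\in\mathbb Z}\beta^{2j}(A_{t_1-j}-A_{t_2-j})^2=\sum_{t_2<i,i'\le t_1}\beta^{2\min(i,i')}C_A(|i-i'|),\\
B_A&=\sum_{j=t+1}^{t_2}(2+2\cdot\mathbf 1_{j=t+1})\,\beta^{2j}A_{t_1-j}A_{t_2-j}\ \ge0.
\end{aligned}
$$

The second expression for $S_A$ follows by writing each difference as a sum of increments.

The coefficient of $e_{v\wedge v'}$ in $\Delta X_K$ has absolute value at least $\beta^{t+1}$. Together with (D), this gives the bounds on $\|\Delta z\|$. Since $K^+=K$ and $J^+=J$, Eq. (11) shows that $\|\Delta Y_A\|\le\|\Delta X_A\|$ for $A\in\{K,J\}$. By convexity,

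$$\|\Delta f\|^2\le\frac{\|\Delta y\|^2+\tau^2\|\Delta y^\circ\|^2}{1+\tau^2}\le\frac{a+b}{1+\tau^2}\|\Delta z\|^2.$$

The last factor tends to $(3+2\tau^2)/(4+4\tau^2)$ by Lemma 6. This proves item 2.

For item 3, Eq. (11) gives

$$\|\Delta z\|^2-\|\Delta g\|^2=\big[S_K+\tau^2S_J-aS_{H^+}-bS_H\big]+\big[B_K+\tau^2B_J-aB_H\big].$$

In the first bracket, the terms with $i=i'$ vanish by Eq. (9), and the others are positive by Eq. (10). Since $\nu<1<H_0$, we have $H_l\le H_0K_l$ for $l\ge0$. The second bracket is therefore at least $\eta^2B_K$.

For adjacent vertices, both brackets vanish. Otherwise there are two cases. If $t_2\ge t+1$, then $B_K\ge4\beta^{2t+2}$. If $t_2=t$ and $t_1\ge t+2$, then the first bracket is at least $\frac25\eta\mu\beta^{2t+2}$. In both cases the difference of squares is at least $c\beta^{2t}$, and item 3 follows from $\|\Delta z\|\le C\beta^t$.

For item 4, we have

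$$\|y(v)-y^\circ(v)\|^2=(a+b)\beta^{2|v|}\sum_{l\ge0}\beta^{-2l}(2\zeta^l-\mu^l)^2\le\frac{4(a+b)}{1-\zeta^2/\beta^2}\le\frac{7/2+o(1)}{\eta}.$$

Finally, the vectors $\tilde e_j$ with $j\ge1$ do not occur in $f(o)$. Thus

$$\|g(o)-f(o)\|^2\ge bH_0^2\sum_{j\ge1}(\beta\mu^2)^{2j}\ge\frac{1/12+o(1)}{\eta}.\qquad∎$$

### 4.2. Finite Data Sets in Fixed Dimensions

The strict inequalities in Lemma 7 allow basis vectors that are far apart in the tree to be identified.

**Lemma 8.** *Let $\tau$ and $k$ be as in Lemma 7. There exist dimensions $d,m$, a $k$-Lipschitz map $F:\mathbb R^d\to\mathbb R^m$, points $z_o,g_o$ with $\|g_o-F(z_o)\|\ge1$, and constants $C,W$ and $\beta<1$ with the following property. For every $T\ge1$ there is a data set with at most $(2W)^{T+1}$ samples and noise level $8\tau^2+C\beta^T$ that has $z_o$ as an input and whose fit at $z_o$ equals $g_o$. All inputs and fitted values are bounded uniformly in $T$.*

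*Proof.* Fix $\eta$ as in Lemma 7. Let $N$ and $W$ be large integers. The constants below are independent of both.

*Step 1: reducing the dimension.* The extended tree has bounded degree. Its vertices can therefore be colored with finitely many colors so that distinct vertices within distance $2N$ have different colors. Color $\tilde e_j$ by $j \bmod (2N+1)$, using a separate palette.

Let $P$ send each basis vector to the standard unit vector indexed by its color. Extend $P$ linearly to absolutely summable combinations, and apply it separately to the two entries of a pair. For each vector $\varphi$ listed in (D), the part within distance $N$ is mapped isometrically, and the remaining coefficients have total absolute value at most $C\vartheta^N\beta^t$. Therefore

$$\big|\,\|P\varphi\|-\|\varphi\|\,\big|\le C\vartheta^N\beta^t.\tag{12}$$

*Step 2: restoring the tight edges.* Put $z^*=Pz$. Define $g^*$ by setting $g^*(o)=Pg(o)$ and rescaling each edge increment of $Pg$ to the length of the corresponding increment of $z^*$.

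Let $E=g^*-Pg$. By Eq. (12), an edge leaving depth $j$ changes by at most $C\vartheta^N\beta^j$. Summing along paths gives $\|\Delta E\|\le C\vartheta^N\beta^t$. For large $N$, items 2 and 3 of Lemma 7 show that the points $z^*(v)$ are distinct and that $\|\Delta g^*\|\le\|\Delta z^*\|$, with equality on edges.

*Step 3: the labels and the target.* Give $v$ the weight $W^{|v|}$, and give each edge from $v$ to a child the multiplier $\lambda W^{|v|}$. The associated operator is

$$\mathcal G\varphi(v)=\lambda\sum_{v''\text{ child of }v}\big(\varphi(v'')-\varphi(v)\big)+\frac\lambda W\big(\varphi(v^-)-\varphi(v)\big).$$

Here $v^-$ is the parent of $v$, and the last term is absent at the root. Define

$$y^*=g^*-\mathcal Gg^*,\qquad f^*=Pf+(y^*-Py).$$

By item 1 of Lemma 7,

$$\|y^*(v)-Py(v)-E(v)\|\le C(\vartheta^N+W^{-1})\beta^{|v|}.$$

For large $N$ and $W$, items 2 and 4 and Eq. (12) now give

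$$\|\Delta f^*\|\le k\|\Delta z^*\|,\qquad\|g^*(o)-f^*(o)\|\ge\frac1{4\sqrt\eta},$$

$$\|y^*-f^*\|=\frac{\tau^2}{1+\tau^2}\|P(y-y^\circ)\|\le\frac{2\tau^2}{\sqrt\eta}.$$

Let $F$ be a $k$-Lipschitz extension of $z^*(v)\mapsto f^*(v)$.

*Step 4: cutting the tree.* For each $v$ with $|v|\le T$, take $W^{|v|}$ samples at $z^*(v)$. If $|v|<T$, give them the label $y^*(v)$. If $|v|=T$, give them the label

$$g^*(v)-\frac\lambda W\big(g^*(v^-)-g^*(v)\big),$$

which differs from $y^*(v)$ by at most $C\beta^T$. The conditions in Eq. (4) hold exactly, so $g^*$ is the fit.

Finally, multiply all inputs and outputs by $4\sqrt\eta$. Take $z_o$ and $g_o$ to be the input and the fitted value at the root. ∎

**Theorem 9.** *If $k<\sqrt3/2$, then $\Gamma(k)\ge1/(10(3-4k^2))$. If $k\ge\sqrt3/2$, then $\Gamma(k)=\infty$.*

*Moreover, for each $k>\sqrt3/2$ there are fixed dimensions, a fixed $k$-Lipschitz target, and constants $c,C>0$ with the following property. For infinitely many $n$, some data set of size $n$ has noise level $Cn^{-c}$, while its fit with budget one has error at least one at a training input.*

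*Proof.* Suppose that $\kappa=3-4k^2>0$. A single sample shows that $\Gamma(k)\ge1$, which settles the case $\kappa\ge1/5$.

If $\kappa<1/5$, then Lemma 8 applies whenever $\kappa/(1-\kappa)<\tau^2\le1/4$. Letting $T\to\infty$ gives $\Gamma(k)\ge1/(8\tau^2)$. Letting $\tau^2$ decrease to its lower limit gives $\Gamma(k)\ge(1-\kappa)/(8\kappa)\ge1/(10\kappa)$. Since $\Gamma$ is nondecreasing, it is infinite for $k\ge\sqrt3/2$.

For $k>\sqrt3/2$, Lemma 8 applies with $\tau=0$. The last assertion follows with $c=\log(1/\beta)/\log(2W)$. ∎

Theorems 5 and 9 together prove Eq. (1).

**Remark 3.** The dimensions in Theorem 9 depend on $k$, and the sampling is highly uneven. We do not claim that the same threshold is necessary for a prescribed low dimension or for uniformly spread samples.

## 5. Preventing Over-fitting under Adaptive Sampling

Throughout this section $k<\sqrt3/2$. Because Theorem 5 holds for all weights, it provides a replacement for the scalar clipping operation of Remark 1. We derive this replacement first and then apply it to random noise.

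### 5.1. Clipping of Vector-Valued Lipschitz Maps

**Theorem 10.** *Let $k<\sqrt3/2$, and let the labels have noise level $\delta$. For every $g\in\mathcal K$ there is $g'\in\mathcal K$ such that, for all $i$,*

$$\|g_i'-y_i\|\le\|g_i-y_i\|\qquad\text{and}\qquad\|g_i'-F(z_i)\|\le\Lambda\delta.$$

*Proof.* For $M>0$, let $v^M$ minimize over $\mathcal K$ the coercive function

$$v\mapsto\sum_i\exp\big(M(\|v_i-y_i\|^2-\|g_i-y_i\|^2)\big).$$

Its first-order optimality condition is that of a weighted fit, with weights equal to the exponentials at $v^M$. Hence $\|v_i^M-F(z_i)\|\le\Lambda\delta$ by Theorem 5.

The minimum value is at most $n$, which is the value at $g$. Therefore $\|v_i^M-y_i\|^2\le\|g_i-y_i\|^2+M^{-1}\log n$. Take a subsequential limit as $M\to\infty$. ∎

**Corollary 1.** *Under the same assumptions, let $\ell_1,\dots,\ell_n$ be strictly increasing functions. Every minimizer $g$ of $\sum_i\ell_i(\|g_i-y_i\|)$ over $\mathcal K$ satisfies $\max_i\|g_i-F(z_i)\|\le\Lambda\delta$.*

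*Proof.* Take $g'$ from Theorem 10. If $g'\ne g$, then passing to $(g+g')/2$ increases no residual and strictly decreases at least one. This contradicts minimality, so $g'=g$. ∎

### 5.2. Random Noise

Let $(\mathcal F_i)$ be a filtration such that $z_i$ is $\mathcal F_{i-1}$-measurable and $\xi_i$ is $\mathcal F_i$-measurable. Assume that

$$\mathbb E\big[e^{\langle v,\xi_i\rangle}\mid\mathcal F_{i-1}\big]\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^m.\tag{13}$$

Fix a compact set $\mathcal Z\subset\mathbb R^d$. At time $n$, the model is trained on the samples indexed by $I_n=\{i\le n:z_i\in\mathcal Z\}$. No mixing or excitation condition is imposed. We assume $d\ge3$, since inputs of smaller dimension can be padded with zeros.

**Theorem 11.** *Let $k<\sqrt3/2$, $d\ge3$ and $\alpha\in(0,1)$, and assume Eq. (13). With probability at least $1-\alpha$, simultaneously for all $n$, all $\varepsilon\in(0,1/2]$, and all LCNNs $h$ that are $\omega$-trained on $I_n$,*

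$$\#\{i\in I_n:\|h(z_i)-F(z_i)\|>\varepsilon\}\le C\varepsilon^{-2d}\log\frac1{\alpha\varepsilon}.\tag{14}$$

*The constant $C$ depends only on $L,L_0,d,m,\sigma,\omega$ and the diameter of $\mathcal Z$.*

*Proof.* By Lemma 2, $h$ differs from the fit by more than $\varepsilon/2$ at no more than $4\omega^2/\varepsilon^2$ samples. It therefore suffices to treat the fit. After rescaling inputs and outputs, we assume $L=1$ and $\mathcal Z\subset[0,1)^d$.

*Step 1: concentration.* Let $\mathcal D_j$ be the dyadic partition into cubes of side $2^{-j}$. For a cube $Q$, let $n_Q$ be the number of indices $i\in I_n$ with $z_i\in Q$. Let $S_Q$ and $T_Q$ be the sums of $\xi_i$ and of $\|\xi_i\|$ over these indices.

Fix $Q$ and $N\ge1$. The indicator that $i$ is among the first $N$ indices with $z_i\in Q\cap\mathcal Z$ is predictable. We apply Ville's maximal inequality to the exponential supermartingale given by Eq. (13). With probability at least $1-2me^{-u}$, every coordinate of the corresponding noise sum stays within $\sigma\sqrt{2Nu}$ at all times.

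Also, $\mathbb E[e^{\|\xi_i\|}\mid\mathcal F_{i-1}]\le2^me^{m\sigma^2/2}$. The same inequality then gives $T_Q\le Cn_Q+u$ at all times, with probability at least $1-e^{-u}$.

Take a union bound over $j$, $Q$ and $N$. With probability at least $1-\alpha$, for all $n$, $j$ and all $Q\in\mathcal D_j$ with $n_Q\ge1$,

$$\|S_Q\|\le C\sqrt{n_Q\big(j+\log(2n_Q/\alpha)\big)},\qquad T_Q\le C\big(n_Q+j+\log(2/\alpha)\big).\tag{15}$$

We work on this event and fix $n$.

*Step 2: clipping.* Let $e_i=g_i-F(z_i)$ and $\mathcal N(t)=\#\{i\in I_n:\|e_i\|>t\}$. Fix $t\in(0,1/2]$, and let $\bar e_i$ be the projection of $e_i$ onto the ball of radius $t$.

Apply Theorem 10 to $g$ with the artificial labels $F(z_i)+\bar e_i$, and put $\varphi=g-g'$. Then $\varphi$ is 2-Lipschitz on the samples. It vanishes where $\|e_i\|\le t$, and it has norm greater than $t$ where $\|e_i\|>(\Lambda+1)t$.

We have $\|e_i-\bar e_i-\varphi_i\|\le\|e_i-\bar e_i\|$, and $e_i-\bar e_i$ is a multiple of $e_i$ by a factor in $[0,1)$. Hence $\|\varphi_i\|^2\le2\langle e_i,\varphi_i\rangle$. Eq. (3), for the true labels and $v=g'$, gives $\sum_i\langle e_i,\varphi_i\rangle\le\sum_i\langle\xi_i,\varphi_i\rangle$. Therefore

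$$t^2\mathcal N((\Lambda+1)t)\le\sum_i\|\varphi_i\|^2\le2\sum_i\langle\xi_i,\varphi_i\rangle.\tag{16}$$

*Step 3: chaining.* Let $\gamma\in(0,1)$ be chosen later, and let $\ell=\log(1/(\alpha\gamma t))$. Constants denoted by $C$ do not depend on $\gamma$. Let $j_0$ be the least integer with $\sqrt d\,2^{-j_0}\le t/4$. Let $j_1$ be the least integer $j_1\ge j_0$ with $2^{-j_1}\le\gamma t^2$.

Call a cube of $\mathcal D_{j_0}$ *active* if it contains a sample with $\varphi_i\ne0$. Since $e$ is 2-Lipschitz, the active cubes contain at most $N'=\mathcal N(t/2)$ samples in total. All sums over cubes below run over the dyadic subcubes of active cubes that contain a sample.

Let $\varphi_Q$ be a value of $\varphi$ of smallest norm in $Q$. Telescoping over the levels gives

$$\sum_i\langle\xi_i,\varphi_i\rangle\le\sum_{Q\in\mathcal D_{j_0}}\|S_Q\|\,\|\varphi_Q\|+C\sum_{j_0<j\le j_1}2^{-j}\sum_{Q\in\mathcal D_j}\|S_Q\|+C2^{-j_1}\sum_{Q\in\mathcal D_{j_1}}T_Q.\tag{17}$$

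Since $\log n_Q\le\gamma^2t^2n_Q+2\ell$, Eq. (15) implies $\|S_Q\|\le C(\gamma tn_Q+\sqrt{n_Q\ell})$ at all levels $j\le j_1$. The first term in Eq. (17) is at most

$$\tfrac14\sum_Qn_Q\|\varphi_Q\|^2+\sum_Q\frac{\|S_Q\|^2}{n_Q}\le\tfrac14\sum_i\|\varphi_i\|^2+C\gamma^2t^2N'+C\ell t^{-d}.$$

By the Cauchy–Schwarz inequality and $d\ge3$, the second term is at most

$$C\sum_{j_0<j\le j_1}2^{-j}\big(\gamma tN'+\sqrt{N'\ell2^{jd}}\big)\le C\gamma t^2N'+C\sqrt{N'\ell}\,(\gamma t^2)^{1-d/2}.$$

This is at most $C\gamma t^2N'+C\ell(\gamma t^2)^{1-d}$. The third term is at most $C2^{-j_1}(N'+\ell2^{j_1d})$, which obeys the same bound. Substituting into Eq. (16) and absorbing the quadratic term, we obtain

$$\mathcal N((\Lambda+1)t)\le C\gamma\,\mathcal N(t/2)+C\gamma^{1-d}t^{-2d}\ell.\tag{18}$$

*Step 4: closing the recursion.* Let $\psi(t)=t^{-2d}\log(1/(\alpha t))$ and $B=\sup_{0<t\le1/2}\mathcal N(t)/\psi(t)$. The number $B$ is finite because $\mathcal N\le n$. Applying Eq. (18) with $t=\varepsilon/(\Lambda+1)$ and taking the supremum over $\varepsilon$ gives $B\le C'\gamma B+C_\gamma$.

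Neither constant depends on $n$ or $\alpha$, and $C'\ge1$ does not depend on $\gamma$. Choosing $\gamma=1/(2C')$ gives $B\le2C_\gamma$. ∎

**Remark 4.** A bound on the mean squared error allows the number of badly fitted samples to grow with $n$. Eq. (14) excludes this. It also shows that all but a fixed fraction of the samples have error of order at most $(\log n/n)^{1/(2d)}$. Up to the logarithm, this is the rate that Peng (2026) and Wang (2026) identify for scalar Lipschitz least squares with independent inputs. We do not know whether the condition $k<\sqrt3/2$ is necessary for random noise.

## 6. Application of LCNNs to Predictive Control

We first consider a model trained offline and then a model retrained in closed loop.

### 6.1. Lyapunov-based MPC

Let $V$ be an $L_V$-Lipschitz function with $V(0)=0$ and $V(x)\ge\|x\|$. An example is a multiple of the square root of a quadratic Lyapunov function. Write $\Omega_\rho=\{x:V(x)\le\rho\}$. Assume that $U$ is compact and that a controller $\Phi:\Omega_\rho\to U$ satisfies

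$$V(F(x,\Phi(x)))\le\kappa V(x)\quad\text{on }\Omega_\rho,\qquad\text{for some }\kappa\in[0,1).\tag{19}$$

Following Tan and Wu (2023), the Lyapunov-based MPC (LMPC) with model $h$, stage cost $\ell$, horizon $N_p$ and inner level $\rho_{nn}>0$ solves

$$
\begin{aligned}
\min_{\tilde u_0,\dots,\tilde u_{N_p-1}\in U}\ &\sum_{i=1}^{N_p}\ell(\tilde x_i,\tilde u_{i-1}),\qquad\tilde x_0=x_t,\quad\tilde x_{i+1}=h(\tilde x_i,\tilde u_i),\\
\text{s.t. }\ &V(h(x_t,\tilde u_0))\le V(h(x_t,\Phi(x_t)))\quad\text{if }V(x_t)>\rho_{nn},\\
&V(\tilde x_i)\le\rho_{nn}\ \text{ for all }i\quad\text{if }V(x_t)\le\rho_{nn},
\end{aligned}
\tag{20}
$$

and applies $\tilde u_0$ to the system of Eq. (2). We call the data *$\varepsilon$-dense* if every point of $\Omega_\rho\times U$ is within $\varepsilon$ of a training input.

**Theorem 12.**

*(a) Let $L>2L_0/\sqrt3$ and assume Eq. (19). Let $h$ be $\omega$-trained on $\varepsilon$-dense data with noise level $\delta$, and put*

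$$E=L_V\big(\Lambda\delta+\omega+(L+L_0)\varepsilon\big).$$

*Suppose that $2E<(1-\kappa)\rho_{nn}$ and $\rho_{nn}+E\le\rho$. Then, for every stage cost and every $x_0\in\Omega_\rho$, Eq. (20) is feasible at all times. Under any feasible choices, the state remains in $\Omega_\rho$, and after finitely many steps it remains in $\Omega_{\rho_{nn}+E}$.*

*(b) Let $k>\sqrt3/2$ and $L=1$. In dimensions depending on $k$, there are a $k$-Lipschitz plant satisfying Eq. (19) and a quadratic stage cost with the following property. For all $\delta,\varepsilon,\rho_{nn}>0$, there exist $\omega>0$ and $\varepsilon$-dense data with noise level $\delta$ such that the LMPC with $N_p=1$ and any $\omega$-trained model gives $\|x_t\|\ge1$ for all $t\ge1$ and all $x_0\in\Omega_\rho$.*

*Proof.* (a) By Eq. (7), $|V(h(z))-V(F(z))|\le E$ on $\Omega_\rho\times U$. The controller $\Phi$ is feasible in the first mode. It is also feasible in the second mode, because $V(x)\le\rho_{nn}$ implies $V(h(x,\Phi(x)))\le\kappa\rho_{nn}+E\le\rho_{nn}$.

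In the first mode,

$$V(x_{t+1})\le\kappa V(x_t)+2E\le V(x_t)-\big((1-\kappa)\rho_{nn}-2E\big),$$

so $V$ decreases by a fixed positive amount. In the second mode, $V(x_{t+1})\le\rho_{nn}+E$. These two inequalities give the conclusion.

(b) Apply Lemma 8 with $\tau=0$. Call its target $f$, and let $Z$ be the bounded set of all its inputs. Translate the outputs so that $g_o=0$. Translate $Z$ so far from the origin that $\|f(z)\|\le k\|z\|$ on $Z$, and that every fitted value at $z\in Z$ has norm at most $\|z\|-1$. By Kirszbraun's theorem, we may redefine $f$ off $Z$ so that it remains $k$-Lipschitz and $f(0)=0$.

Take $F(x,u)=f(u)$, $V(x)=\|x\|$, $\Phi=0$ and $\rho=\|f(z_o)\|\ge1$. Let $U$ be a closed ball containing $Z\cup\{0\}$. Use the economic stage cost $\ell(x,u)=\|u-z_o\|^2$.

We may assume $\delta\le\min(1,\rho_{nn})$. Choose a data set from Lemma 8 with noise level $\delta$, and add a sample at $u=0$ whose label has norm $\delta$. By the choice of translation, this label is fitted exactly and the other fitted values do not change.

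Place one copy of these data at each point $x$ of a finite $\delta/8$-net of $\Omega_\rho$. Each copy has the same fit as before, since the constraints between copies then hold automatically.

Now repeat every sample $M$ times, and add one exact sample at each point of a finite $\varepsilon$-net of $\Omega_\rho\times U$. Compare the new fit with a Kirszbraun extension of the old one. The excess loss of the new fit on the old samples is $O(1/M)$. By the inequality in the proof of Lemma 2, the two fits differ there by $O(M^{-1/2})$.

For large $M$ and small $\omega$, every $\omega$-trained $h$ is thus within $\delta/8$ of the old fit. It follows that

$$\|h(x,z_o)\|\le\delta/4,\qquad\|h(x,0)\|\ge3\delta/4\qquad\text{for all }x\in\Omega_\rho.$$

Hence $z_o$ is feasible in both modes, and it is the unique minimizer of the cost. Therefore $x_t=f(z_o)$ for all $t\ge1$. ∎

### 6.2. Retraining on Closed-Loop Data

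Consider now $x_{t+1}=F(z_t)+\xi_t$, where $z_t=(x_t,u_t)$ is generated by any causal controller. Let $h_t$ be $\omega$-trained on the earlier transitions $(z_i,x_{i+1})$ with $z_i$ in a fixed compact set $\mathcal Z$. Whenever $z_t\in\mathcal Z$, define the prediction error $E_t=\|h_t(z_t)-F(z_t)\|$.

**Theorem 13.** *Let $L>2L_0/\sqrt3$, and let the tolerance $\omega$ be fixed.*

*(a) If $\|\xi_t\|\le\delta$ for all $t$, then for every $\varepsilon\in(0,1/2]$,*

$$\#\{t:z_t\in\mathcal Z,\ E_t>\Lambda\delta+\varepsilon\}\le C\varepsilon^{-d}(1+\omega^2\varepsilon^{-2}).$$

*(b) If Eq. (13) holds and $d\ge3$, then with probability at least $1-\alpha$, for every $\varepsilon\in(0,1/2]$,*

$$\#\{t:z_t\in\mathcal Z,\ E_t>\varepsilon\}\le C\varepsilon^{-3d}\log\frac1{\alpha\varepsilon}.$$

*The constants do not depend on the controller. In case (b), almost surely, each positive error level is exceeded only finitely often.*

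*Proof.* Call a training sample *bad* if the error of $h_t$ there exceeds $\Lambda\delta+\varepsilon/2$ in case (a), or $\varepsilon/2$ in case (b). At every time, the number of bad samples is at most a number $N_*$. In case (a), we can take $N_*=4\omega^2/\varepsilon^2$ by Theorem 5 and Lemma 2. In case (b), we can take $N_*=C\varepsilon^{-2d}\log(1/(\alpha\varepsilon))$ by Theorem 11.

We finish with a covering argument of the kind used for kinky inference (Calliess et al., 2020). Partition $\mathcal Z$ into $C\varepsilon^{-d}$ cells of diameter at most $\varepsilon/(4L)$. If the cell of $z_t$ contains more than $N_*$ earlier samples, then one of them is not bad, and $E_t$ exceeds the error at that sample by at most $\varepsilon/2$. Each cell therefore contributes at most $N_*+1$ exceptional times. The last assertion follows by letting $\alpha\to0$. ∎

**Remark 5.** Suppose that the trajectory stays in $\mathcal Z$ and that the controller enforces $V(h_t(z_t))\le\kappa V(x_t)$. Then $V(x_{t+1})\le\kappa V(x_t)+L_V(E_t+\|\xi_t\|)$. If the disturbances are martingale differences bounded by $\delta$, part (b) gives $\limsup_tV(x_t)\le L_V\delta/(1-\kappa)$ almost surely. This is the bound obtained with the exact model, and it requires no persistent excitation.

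## 7. Conclusions

We determined how large the Lipschitz budget must be for near-global least-squares training of LCNNs to be uniformly robust against bounded label noise. A guarantee valid in all dimensions and for all data sets holds exactly when $L>2L_0/\sqrt3$, and the worst-case gain is then of order $L^2/(3L^2-4L_0^2)$. Above this threshold we obtained a vector-valued clipping theorem, a bound independent of the sample size on the number of badly fitted samples under adaptive sampling with sub-Gaussian noise, and closed-loop guarantees for MPC. Below it, in suitable dimensions, arbitrarily small noise can defeat Lyapunov-based MPC even with dense data. The threshold for prescribed low dimensions and its necessity under random noise remain open.

## Literature Cited

Anil, C., Lucas, J., Grosse, R., 2019. Sorting out Lipschitz function approximation. *International Conference on Machine Learning*.

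Ball, K., 1992. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis* 2, 137–172.

Calliess, J.-P., Roberts, S.J., Rasmussen, C.E., Maciejowski, J., 2020. Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control. *Automatica* 122.

Ciosmak, K.J., 2021. Continuity of extensions of Lipschitz maps. *Israel Journal of Mathematics* 245.

Goujon, A., 2026. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

Kirszbraun, M.D., 1934. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22, 77–108.

Milanese, M., Novara, C., 2004. Set membership identification of nonlinear systems. *Automatica* 40, 957–975.

Murari, D., Furuya, T., Schönlieb, C.-B., 2026. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

Peng, J., 2026. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

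Schmidt-Hieber, J., Zamolodtchikov, P., 2024. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30, 1845–1877.

Tan, W.G.Y., Wu, Z., 2023. Robust machine learning modeling for predictive control using Lipschitz-constrained neural networks. arXiv:2308.13721.

Wang, X., 2026. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

Wu, Z., Tran, A., Rincon, D., Christofides, P.D., 2019. Machine learning-based predictive control of nonlinear processes. Part I: Theory. *AIChE Journal* 65.

Zaichyk, H., Biess, A., Kontorovich, A., Makarychev, Y., 2024. Efficient Kirszbraun extension with applications to regression. *Mathematical Programming* 207.

Ziemann, I., Sandberg, H., Matni, N., 2022. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311.
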